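# Adaptive Minimax Estimation of a High-Dimensional Trend with Estimated Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deterministic trend in $R^p$ is observed at $n$ points with Gaussian errors, whose covariance is estimated by an independent Wishart matrix with $m$ degrees of freedom. For fixed $p$, Beran found an affine equivariant estimator that is asymptotically minimax over a family of parameter sets. We study the range $p\le\gamma\min(n,m)$, with $\gamma<1$ fixed and $\min(n,m)\to\infty$, where the covariance estimate need not be consistent. A closed-form estimator comes within $Cp^{1/3}/\min(n,m)$ of the best affine equivariant risk at every parameter value. If $p/(n+m)\to0$, it is asymptotically minimax among all estimators, uniformly over all sets defined by monotone constraints on the signal-to-noise eigenvalues. This condition is sharp: when it fails, there is a set in Beran's family over which no affine equivariant estimator is asymptotically minimax. When $p$ is comparable to $n+m$, a non-explicit estimator still adapts to Beran's sets with continuous weight profile, up to an arbitrarily small increase in their radius.

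*AMS classification:* 62H12, 62C20, 62J05

*Keywords and phrases:* multivariate linear model, unknown covariance, nonlinear shrinkage, oracle inequality, asymptotic minimax, triangular group.

**1. Introduction.** Shrinking a multivariate trend toward zero requires an estimate of the error covariance. When the responses are numerous, the error in that estimate affects the risk to first order. This paper asks when one estimator can still be asymptotically minimax over many parameter sets at once.

We observe an $n\times p$ matrix $X$ whose rows are independent and Gaussian with common covariance $\Sigma$. Both $\Xi=\mathrm EX$ and the positive definite matrix $\Sigma$ are unknown. An estimate $\hat\Sigma$ on $m$ degrees of freedom is also available. Put $N=n+m$ and $q=\min(n,m)$. The following is assumed throughout.

**Condition W.** *The matrix $S=m\hat\Sigma$ is independent of $X$ and has a Wishart$(\Sigma,m)$ distribution. For a fixed $\gamma<1$, $p\le\gamma q$.*

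The letters $C,c$ denote positive constants that depend only on $\gamma$ unless stated otherwise. With $|\cdot|$ the Frobenius norm, the risk and the signal-to-noise matrix are

$$R(\hat\Xi,\Xi,\Sigma)=(np)^{-1}\mathrm E|(\hat\Xi-\Xi)\Sigma^{-1/2}|^2,\qquad W=n^{-1}\Sigma^{-1/2}\Xi'\Xi\Sigma^{-1/2}.\tag{1.1}$$

Eigenvalues $\lambda_j(\cdot)$ are listed in decreasing order. For $r>0$ and weights $1\le b_j\le\infty$, let

$$D(r,b)=\{(\Xi,\Sigma):\rho_b(W)\le r\},\qquad \rho_b(W)=p^{-1}\sum_j b_j\lambda_j(W).\tag{1.2}$$

Write $\nu(D)=\inf_{\hat\Xi}\sup_DR$, the infimum being over all estimators. An estimator is *asymptotically minimax* over $D$ if its maximum risk there is $\nu(D)+o(1)$.

Beran [1], building on Pinsker [16], treated fixed $p$ and consistent $\hat\Sigma$. His estimator $\hat\Xi_A$ is asymptotically minimax over the sets (1.2). For bounded $W$ its risk converges uniformly to

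$$\tau(W)=1-p^{-1}\mathrm{tr}[(I+W)^{-1}].\tag{1.3}$$

This estimator is *affine equivariant*: $\hat\Xi(OXA,A'SA)=O\hat\Xi(X,S)A$ for orthogonal $O$ and nonsingular $A$. Let $\tau_{n,m}(W)$ be the smallest risk that an affine equivariant estimator can have at $(\Xi,\Sigma)$. We construct an affine equivariant $\hat\Xi_S$ such that, for all $\Xi,\Sigma,r,b$,

$$R(\hat\Xi_S,\Xi,\Sigma)\le\tau_{n,m}(W)+Cp^{1/3}/q,\tag{1.4}$$

$$\sup_{D(r,b)}R(\hat\Xi_S,\Xi,\Sigma)\le\nu(D(r,b))+C[(p/N)^{1/6}+q^{-1/3}].\tag{1.5}$$

We also prove a converse. As $q\to\infty$, an affine equivariant estimator can be asymptotically minimax over all the sets (1.2) *if and only if* $p/N\to0$.

To construct $\hat\Xi_S$, use the singular value decomposition of $XS^{-1/2}$ to write

$$X=U\,\mathrm{diag}\{s_i\}M,\qquad S=M'M,\qquad U'U=I_p,\qquad s_1>\dots>s_p>0.\tag{1.6}$$

Define $\theta_i$ by $s_i=\sinh\theta_i$, and put $t_i=\tanh\theta_i$ and $\theta_{ij}=\theta_i-\theta_j$. Let

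$$\begin{aligned}\beta_i&=(n-p)\coth\theta_i+t_i+\sum_{j\ne i}\big[\coth(\theta_i+\theta_j)+\coth\theta_{ij}-\theta_{ij}^{-1}\big],\\ \hat\zeta_i^h&=\sum_j\frac{\theta_{ij}}{\theta_{ij}^2+h^2}.\end{aligned}\tag{1.7}$$

Take $h=p^{-1/6}m^{-1/2}$, $\hat\chi=\beta+\hat\zeta^h$ and $\kappa=6\sqrt n/(\sqrt m-\sqrt p)$. Then

$$\hat\Xi_S=U\,\mathrm{diag}\{s_i-\hat\phi_i\}M,\qquad \hat\phi_i\in\operatorname*{argmin}_{|x|\le\kappa}\Big[(N-t_i\hat\chi_i)x^2-\frac{2\hat\chi_i\,x}{\cosh\theta_i}\Big].\tag{1.8}$$

For comparison, $\hat\Xi_A$ subtracts $\min\{s_i,n/(ms_i)\}$ from $s_i$.

Several lines of work are close to this one. For known $\Sigma$, Matsuda [13] proved that the basic Efron-Morris estimator (see [7]) has risk at most $\tau(W)+2(p+1)/n$. He derived exact adaptation over multivariate Sobolev ellipsoids from this bound. For unknown $\Sigma$, Bilodeau and Kariya [2], Konno [11], and Tsukuma and Kubokawa [20] constructed shrinkage estimators that dominate least squares. Optimal nonlinear shrinkers for signals of high rank in rotationally invariant noise were derived in [3], [17] and [19]. Gavish, Leeb and Romanov [8] allowed $n,m,p$ to grow proportionally with $\Sigma$ estimated as here. They found the best shrinker in the coordinates (1.6) for signals of fixed rank under Frobenius loss. Bounds (1.4) and (1.5) allow any rank together with an inconsistent $\hat\Sigma$, and (1.5) compares with all estimators.

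Three ideas used below are borrowed. Expressing an optimal equivariant rule through the density of the sample eigenvalues follows Stein and Haff [9]. The kernel in $\hat\zeta^h$ is the one with which Ledoit and Wolf [12] smoothed Stein's covariance estimator. That the triangular group can outperform the full linear group was found by James and Stein [10] in covariance estimation.

Section 2 gives the lower bound. Section 3 treats adaptation, the converse, and the case where $p$ is comparable to $N$. Section 4 restates the main conclusion for the linear model, and Section 5 contains the proofs.

**2. Asymptotic Minimax Bound.** We first identify $\tau_{n,m}$. By (1.6), an affine equivariant estimator is determined by its values at $S=I$, $X=(\mathrm{diag}\{s_i\}\,|\,0)'$. Such a point is fixed by changing the sign of the $i$-th row and column together, and by changing the sign of any zero row. The affine equivariant estimators are therefore those of the form

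$$\hat\Xi(\phi)=U\,\mathrm{diag}\{s_i-\phi_i(\theta)\}M.\tag{2.1}$$

Their risks depend only on the eigenvalues of $W$, so take $\Sigma=I$ and $Z=X-\Xi$. Let $u_i$ be the columns of $U$ and $M_i'$ the rows of $M$. Expanding the loss gives

$$\begin{gathered}R(\hat\Xi(\phi),\Xi,I)=1+(np)^{-1}\mathrm E\sum_i(v_i\phi_i^2-2w_i\phi_i),\\ v_i=\mathrm E(|M_i|^2\mid\theta),\qquad w_i=\mathrm E(u_i'ZM_i\mid\theta).\end{gathered}\tag{2.2}$$

The best choice is the oracle rule $\phi_i^*=w_i/v_i$, and

$$\tau_{n,m}(W)=1-(np)^{-1}\mathrm E\sum_iw_i^2/v_i.\tag{2.3}$$

Call a parameter set $D$ *solid* if, along with any pair $(\Xi,\Sigma)$, it contains every pair whose eigenvalues $\lambda_j(W)$ are no larger for all $j$. Every $D(r,b)$ is solid, as are sets defined by upper bounds on the rank or on any orthogonally invariant norm of $W$.

The Hunt-Stein theorem does not apply to the full linear group when $p>1$. Hence $\tau_{n,m}$ does not automatically bound the minimax risk from below. The next theorem limits the discrepancy.

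**Theorem 2.1.** *Under Condition W, every nonempty solid set $D$ satisfies*

$$\nu(D)\ge\sup_D\tau_{n,m}(W)-C[(p/N)^{1/6}+q^{-1/3}].\tag{2.4}$$

In low dimensions the benchmark reduces to (1.3).

**Proposition 2.2.** *Under Condition W, $|\tau_{n,m}(W)-\tau(W)|\le C(p/q)^{1/2}$ for every $W$.*

**3. Adaptive Estimation.** The quadratic minimized in (1.8) estimates the $i$-th summand in (2.2). Thus $\hat\Xi_S$ is obtained, like $\hat\Xi_A$, by minimizing an estimated risk.

**Theorem 3.1.** *Under Condition W, for every $\Xi$ and every positive definite $\Sigma$,*

$$0\le R(\hat\Xi_S,\Xi,\Sigma)-\tau_{n,m}(W)\le Cp^{1/3}/q.\tag{3.1}$$

Together with Theorem 2.1 this gives

**Corollary 3.2.** *Under Condition W, for every nonempty solid $D$, the three numbers*

$$\nu(D),\qquad\sup_D\tau_{n,m}(W),\qquad\sup_DR(\hat\Xi_S,\Xi,\Sigma)$$

*differ by at most $C[(p/N)^{1/6}+q^{-1/3}]$.*

When $p$ is comparable to $N$, the oracle itself can be beaten to first order. Let $e_i=\phi_i^*/s_i$ be the fraction of $s_i$ that the oracle removes. With ave denoting the average over $i$, put

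$$\sigma^2(W)=\mathrm E[\mathrm{ave}(e^2)-(\mathrm{ave}\,e)^2].\tag{3.2}$$

**Theorem 3.3.** *Assume Condition W and $p\ge\gamma_0N$ for a fixed $\gamma_0>0$. For every $r>0$ there is an estimator $\hat\Xi_T$, given by (5.16), such that*

$$R(\hat\Xi_T,\Xi,\Sigma)\le\tau_{n,m}(W)-c\,\sigma^8(W)+Cp^{-2/3}\tag{3.3}$$

*whenever $\mathrm{tr}\,W\le pr$. Here $c$, $C$ and the constants in the estimator depend only on $\gamma,\gamma_0,r$.*

A *profile* is a continuous function $b:[0,1]\to[1,\infty)$. It defines weights $b_j=b(j/p)$ in each dimension.

**Theorem 3.4.** *Assume Condition W and $p\ge\gamma_0N$. There are $r>0$, a nondecreasing profile $b$, and $c>0$, depending only on $\gamma$ and $\gamma_0$, such that for large $p$ every affine equivariant estimator $\hat\Xi$ satisfies*

$$\sup_{D(r,b)}R(\hat\Xi,\Xi,\Sigma)\ge\nu(D(r,b))+c.\tag{3.4}$$

If $p/N$ does not tend to zero, this theorem applies along a subsequence. With Corollary 3.2 we obtain the main conclusion.

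**Corollary 3.5.** *Assume Condition W and let $q\to\infty$. If $p/N\to0$, then $\hat\Xi_S$ is asymptotically minimax, uniformly over all solid sets. Otherwise there are $r>0$ and a nondecreasing profile $b$ such that no sequence of affine equivariant estimators is asymptotically minimax over $D(r,b)$, even if it is allowed to depend on $r$ and $b$.*

Once equivariance is dropped, adaptation remains possible in a slightly weaker sense.

**Theorem 3.6.** *Assume Condition W, $p\ge\gamma_0N$ and $p\to\infty$. There is one sequence of estimators $\hat\Xi_U$ such that, for every profile $b$ and all $0<r<r_1$,*

$$\limsup\Big[\sup_{D(r,b)}R(\hat\Xi_U,\Xi,\Sigma)-\nu(D(r_1,b))\Big]\le0,\tag{3.5}$$

$$\int_0^{r_1}\Big[\sup_{D(x,b)}R(\hat\Xi_U,\Xi,\Sigma)-\nu(D(x,b))\Big]dx\to0.\tag{3.6}$$

Three remarks compare these results with [1].

a) By Proposition 2.2 and Theorem 3.1, the risk of $\hat\Xi_S$ is $\tau(W)+o(1)$ whenever $p/q\to0$. This holds uniformly over the whole parameter space.

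b) For fixed $p$ and nondecreasing weights, the supremum of $\tau(W)$ over $D(r,b)$ is the Pinsker constant $\nu_0(r,b)$ of [1]. For other weights that formula must be adjusted for the ordering of the eigenvalues. For example, $b=(\infty,1)$ forces $\Xi=0$. Corollary 3.2 covers all weights.

c) A new estimator is needed when $p/q$ stays away from zero. At $\Xi=0$, the limiting distributions of the roots $ms_i^2/n$ then give positive mass to $(1,\infty)$ (see [21]), so the risk of $\hat\Xi_A$ stays away from zero. The zero estimator shows that $\nu(D(r,b))\le r$. Hence $\hat\Xi_A$ is not asymptotically minimax for small $r$.

**4. Application to the Multivariate Linear Model.** Let $Y$ be an $N\times p$ matrix with independent Gaussian rows of covariance $\Sigma$. Suppose the columns of $\mathrm EY$ lie in the column space of a known design matrix of rank $n$. Choose an orthogonal matrix $(O_1|O_2)$ such that $O_1$ spans this space, and put

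$$X=O_1'Y,\qquad S=Y'O_2O_2'Y,\qquad\Xi=O_1'\mathrm EY,\qquad m=N-n.\tag{4.1}$$

Assess a fit $\hat Y$ by the loss $(np)^{-1}|(\hat Y-\mathrm EY)\Sigma^{-1/2}|^2$. Projecting $\hat Y$ onto the design space cannot increase this loss, and $(X,S)$ is sufficient. The minimax risks therefore agree with those of the trend model.

**Corollary 4.1.** *Suppose that $q=\min(n,N-n)\to\infty$ and $p\le\gamma q$. The fit $O_1\hat\Xi_S$ is asymptotically minimax over all solid sets if and only if $p/N\to0$. If this condition fails, no fit $O_1\hat\Xi$ with $\hat\Xi$ affine equivariant has that property.*

*Example.* In a nearly saturated design with $m=2p\to\infty$ and $n/p\to\infty$, the eigenvalues of $\Sigma^{-1}\hat\Sigma$ do not converge to one. Nevertheless $O_1\hat\Xi_S$ is asymptotically minimax over all solid sets. For $k\ge2$ replicates of the trend model, $N=kn$. If $n\to\infty$ and $p/n$ has a limit in $(0,1)$, the same conclusion holds exactly when $k\to\infty$.

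**5. Argument Details.** Write $\|\cdot\|$ for the operator norm, $\langle\cdot,\cdot\rangle$ for the Euclidean or Frobenius inner product, and $\ell_i=s_i^2$. Calculations for equivariant quantities are made with $\Sigma=I$.

*Gaussian bounds.* We use three published facts. Let $G$ be an $l\times p$ standard Gaussian matrix with $l\ge p$.

- With probability at least $1-2e^{-x^2/2}$, all singular values of $G$ are within $\sqrt p+x$ of $\sqrt l$ [5].
- The smallest is below $x(l-p+1)/\sqrt l$ with probability at most $(ex)^{l-p+1}$ [4].
- For every $x$, $P(\ell_p\le x)$ is largest at $\Xi=0$ [15].

Since $\ell_p\lambda_p(S)\le\lambda_p(X'X)\le\ell_p\|S\|$, it follows that

$$\|Z\|^2/n,\quad\|S\|/m,\quad m/\lambda_p(S),\quad n/(m\ell_p),\quad n/\lambda_p(X'X)\tag{5.1}$$

have bounded moments of any given order once $q$ is large. They are at most $C$ outside an event of probability $Ce^{-cq}$. Events of such probability will be called *negligible*. They are discarded below by Cauchy-Schwarz and these moment bounds. We may assume $q$ large, since bounded $q$ is covered by increasing $C$.

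Let $\bar z,\bar v,\underline v$ be the conditional expectations of $\|Z\|^2,\|S\|,\lambda_p(S)$ given $\theta$. Then $\underline v\le v_i\le\bar v$ and $w_i^2\le\bar zv_i$. The inequalities of Jensen and Markov give $P(\bar z>9n)\le\mathrm E(\|Z\|^2/n-8)_+$, and $\bar v,\underline v$ are treated in the same way. Thus, outside a negligible event determined by $\theta$,

$$\bar z\le9n,\qquad\bar v\le9m,\qquad\underline v\ge(\sqrt m-\sqrt p)^2/4,\qquad\max_i|\phi_i^*|\le\kappa.\tag{5.2}$$

**Lemma 5.1.** *The density of $\theta$ is $e^{-\Psi(\theta)}\prod_{i<j}\theta_{ij}$ with $\Psi$ smooth. Put $\zeta=\nabla\Psi$ and $\chi=\beta+\zeta$. Then*

$$v_i=N-t_i\chi_i,\qquad w_i=\chi_i/\cosh\theta_i.\tag{5.3}$$

*Moreover $L=4\bar v+(\bar z+n)/\ell_p$ satisfies $\mathrm EL^2\le Cm^2$ and*

$$\partial_i\zeta_i\le L,\qquad\zeta_i-\zeta_j\le L\theta_{ij}\quad(i<j).\tag{5.4}$$

**Proof.** Let $H=\mathrm{diag}\{\cosh\theta_i\}M$, with rows $H_i'$, and $T=\mathrm{diag}\{t_i\}$. Then $X=UTH$ and $H'H=X'X+S$. Attach independent random signs to the pairs $(u_i,H_i)$.

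When $\Xi=0$, the Wishart-beta decomposition [14, Section 3.3] shows that $U,H,\theta$ are independent and that $U$ is uniform. The densities of $H$ and $\theta$ are proportional to

$$|\det H|^{N-p}e^{-|H|^2/2},\qquad\prod_is_i^{n-p}(\cosh\theta_i)^{1-N}\prod_{i<j}\sinh\theta_{ij}\sinh(\theta_i+\theta_j).\tag{5.5}$$

For general $\Xi$ the joint density is multiplied by a constant times $\exp\langle\Xi,UTH\rangle$. So the density of $\theta$ is multiplied by a constant times $e^{\psi(t)}$, where

$$\psi(t)=\log\mathrm E_0\exp\Big(\sum_it_i\,u_i'\Xi H_i\Big)$$

and $\mathrm E_0$ integrates $(U,H)$ under the null law. The function $\psi$ is smooth and convex on $R^p$ and is invariant under signed permutations. Its gradient $g$ therefore satisfies $g_1\ge\dots\ge g_p\ge0$ at our point $t$. Differentiating the density yields

$$\chi_i=Nt_i-(1-t_i^2)g_i.$$

Now $g_i=\mathrm E(u_i'\Xi H_i\mid\theta)$. Multiplying one row of $H$ by $e^x$ multiplies the measure $|\det H|^{N-p}dH$ by $e^{Nx}$. Differentiation at $x=0$ gives $\mathrm E(|H_i|^2\mid\theta)=N+t_ig_i$. Hence

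$$v_i=(1-t_i^2)(N+t_ig_i),\qquad w_i=s_iv_i-g_i/\cosh\theta_i,$$

which is (5.3).

Convexity of $\psi$ gives $\partial_i\chi_i\le(1-t_i^2)(N+2t_ig_i)\le2v_i$. For $i<j$, the ordering of $g$ gives

$$\chi_i-\chi_j\le(t_i-t_j)(N+2g_j)\le\theta_{ij}(1-t_j^2)(N+2g_j)\le\theta_{ij}(4v_j+\bar z/\ell_p).$$

The last step uses $(1-t_j^2)N\le v_j$, $(1-t_j^2)g_j=t_jv_j-w_j/\cosh\theta_j$, and $w_j^2\le\bar zv_j$.

Finally, $\tanh x$ and $\coth x-1/x$ are increasing, and the derivative of $\coth x$ is at least $-1/\ell_p$ for $x\ge\theta_p$. Thus $\partial_i\beta_i\ge-n/\ell_p$ and $\beta_i-\beta_j\ge-n\theta_{ij}/\ell_p$. This proves (5.4). The moment bound follows from (5.1). ∎

Integration by parts now gives

$$\mathrm E\langle\zeta,F\rangle=\mathrm E\,\mathcal DF,\qquad\mathcal DF=\sum_i\partial_iF_i+\sum_{i<j}\frac{F_i-F_j}{\theta_{ij}},\tag{5.6}$$

for smooth $F$ that is $O(1+\theta_p^{-4})$ together with its first derivatives. Indeed, $\psi$ is bounded on the unit cube. So by (5.5) the density vanishes at ties, is $O(\theta_p^{n-p})$ near $\theta_p=0$, and decays exponentially at infinity. Taking $F=\zeta$ and using (5.4),

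$$\mathrm E|\zeta|^2\le Cp^2m.\tag{5.7}$$

The next lemma is deterministic. Its first assertion is a discrete analogue of the classical identity $3\int f(\mathcal Hf)^2=\int f^3$ for the Hilbert transform $\mathcal H$.

**Lemma 5.2.** *Let $h>0$ and $\pi_i^h=\sum_jh/(\theta_{ij}^2+h^2)$. Then*

$$|\hat\zeta^h|^2\le\tfrac13|\pi^h|^2\le\mathcal D\hat\zeta^h+p/h^2.\tag{5.8}$$

**Proof.** Omit the superscript $h$. The matrix

$$G_{jk}=(h+\mathrm i\theta_{jk})^{-1}=\int_0^\infty e^{-hx-\mathrm ix\theta_{jk}}dx$$

is Hermitian and positive semidefinite, and so is its complex conjugate $\bar G$. Its row sums are $\pi_j-\mathrm i\hat\zeta_j$. Sum the identity

$$hG_{jk}G_{kl}G_{jl}=G_{kl}G_{jl}+G_{jk}G_{jl}-G_{jk}G_{kl}$$

over all indices to get $0\le h\,\mathrm{tr}(G\bar GG)=|\pi|^2-3|\hat\zeta|^2$.

Next let $f(x)=\mathrm{Re}\,(x+\mathrm ih)^{-1}$, with derivative $\dot f$. The divided differences of $\sum_lf(x-\theta_l)$ over all pairs $(\theta_j,\theta_k)$, with derivatives on the diagonal, sum to

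$$-\mathrm{Re}\sum_l\Big(\sum_j\frac1{\theta_{jl}+\mathrm ih}\Big)^2=|\pi|^2-|\hat\zeta|^2.$$

Also $\sum_j\partial_j\hat\zeta_j=\sum_{j\ne l}\dot f(\theta_{jl})$ and $\dot f(0)=h^{-2}$. Therefore

$$\mathcal D\hat\zeta=\tfrac12(|\pi|^2-|\hat\zeta|^2)+\tfrac12\sum_{j,l}\dot f(\theta_{jl})-p/h^2.$$

The double sum is nonnegative because $\dot f(x)=\int_0^\infty ye^{-hy}\cos(xy)\,dy$. The second inequality now follows from the first. ∎

**Lemma 5.3.** *If $h=\eta(p/m)^{1/2}$ with $\eta\ge p^{-2/3}$, then*

$$\mathrm E|\pi^h|^2\le Cp^2m,\qquad\mathrm E|\zeta-\hat\zeta^h|^2\le C\eta p^2m.\tag{5.9}$$

**Proof.** Note that $p/h^2=m/\eta^2\le\min(1,\eta)p^2m$. By (5.6) and (5.8),

$$\tfrac13\mathrm E|\pi|^2\le\mathrm E\langle\zeta,\hat\zeta\rangle+p/h^2\le(\mathrm E|\zeta|^2\,\mathrm E|\pi|^2)^{1/2}+p/h^2.$$

With (5.7) this gives the first bound. The same two displays, (5.6) and (5.8), show that $\mathrm E\langle\hat\zeta,\hat\zeta-\zeta\rangle\le p/h^2$. By (5.6), symmetrization of $\langle\zeta,\hat\zeta\rangle$, and (5.4),

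$$\mathrm E\langle\zeta,\zeta-\hat\zeta\rangle=\mathrm E\Big[\sum_i\partial_i\zeta_i+\sum_{i<j}\frac{\zeta_i-\zeta_j}{\theta_{ij}}\,\frac{h^2}{\theta_{ij}^2+h^2}\Big]\le h\,\mathrm E\Big[L\sum_i\pi_i\Big].$$

By Cauchy-Schwarz the right side is at most $Chm\,p^{3/2}m^{1/2}=C\eta p^2m$. Adding the two estimates gives the second bound. ∎

**Proof of Theorem 3.1.** By (2.2), the excess risk equals $(np)^{-1}\mathrm E\sum v_i(\hat\phi_i-\phi_i^*)^2$. On the event (5.2), $\phi_i^*$ is a candidate in the minimization (1.8). Comparing the two values of the criterion and using (5.3),

$$v_i(\hat\phi_i-\phi_i^*)^2\le2(1+\kappa)\,|\hat\chi_i-\chi_i|\,|\hat\phi_i-\phi_i^*|.$$

Since $v_i\ge cm$ and $\kappa^2\le Cn/m$, the left side is at most $Cn(qm)^{-1}(\hat\chi_i-\chi_i)^2$. On the complementary negligible event it is at most $2\bar v\kappa^2+2\bar z$. Lemma 5.3 with $\eta=p^{-2/3}$ gives $\mathrm E|\hat\chi-\chi|^2\le Cp^{4/3}m$, and (3.1) follows. ∎

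**Proof of Proposition 2.2.** Let $Q(x,y)$ be the minimum of $xu^2-2yu$ over $|u|\le6/(1-\sqrt\gamma)$. This function is Lipschitz, and (5.2) gives

$$\tau_{n,m}(W)=1+\mathrm E\,\mathrm{ave}\,Q\big(v_i/m,\ w_i/\sqrt{nm}\big)+O(e^{-cq}).\tag{5.10}$$

Put $\mu_i^0=\beta_i-(n-p)\coth\theta_i$ and $\mu=\mu^0+\zeta$. Since $|\mu_i^0|\le Cp(1+1/s_p)$, formulas (5.3) and (5.7) give

$$v_i=m+p-t_i\mu_i,\qquad w_i=\frac{n-p}{s_i}+\frac{\mu_i}{\cosh\theta_i},\qquad\mathrm E|\mu|^2\le Cp^2m.\tag{5.11}$$

If $P_\Xi$ projects onto the column space of $\Xi$, then

$$\|(I+W)^{-1/2}(X'X/n)(I+W)^{-1/2}-I\|\le2\|P_\Xi Z\|/\sqrt n+\|Z'Z/n-I\|.$$

The right side and $\|mS^{-1}-I\|$ are $O(\sqrt{p/q})$ in $L^4$. By the min-max characterization of eigenvalues, $m\ell_i/[n(1+\lambda_i(W))]=1+O(\sqrt{p/q})$ in $L^2$, uniformly in $i$. So the argument of $Q$ in (5.10) differs from $(1,(1+\lambda_i(W))^{-1/2})$ by $O(\sqrt{p/q})$ in expected average. At that point $Q$ equals $-1/(1+\lambda_i(W))$. ∎

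**Proof of Theorem 2.1.** Fix a point of $D$, which we may take to have $\Sigma=I$. We enlarge the experiment by $p$ rows. If $m\ge n$, let $(n^+,m^+)=(n,m+p)$. Otherwise let $(n^+,m^+)=(n+p,m)$ and append zero rows to $\Xi$. Quantities in the enlarged model carry the superscript $+$. In particular, $\tau^+$ is its best affine equivariant risk. We show that $\nu(D)\ge\tau^+$ and that $\tau^+$ is close to $\tau_{n,m}(W)$.

*Step 1.* Let $\delta(X,S)$ be any estimator with finite maximum risk over $D$. Represent $S^+$ as $Y^{+\prime}Y^+$ with $Y^+$ Gaussian. Multiply $X^+$ and $Y^+$ on the left by independent Haar orthogonal matrices $O_1$ and $O_2$. Remove the last $p$ rows, a square matrix $G$, from whichever matrix was enlarged, and call what remains $(X,Y)$. Define

$$\delta^+=\frac{n^+}n\,\mathrm E_O\Big[O_1'\binom{\delta\big(XG^{-1},(YG^{-1})'YG^{-1}\big)G}{0}\Big].$$

Here $\mathrm E_O$ averages over $O_1,O_2$, and the zero block is absent if $n^+=n$. This is an affine equivariant function of $(X^+,S^+)$.

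Let $\mathcal R$ be the error of the upper block as an estimate of the mean of $X$. If $\Pi$ projects onto the first $n$ coordinates, then $\mathrm E_O(O_1'\Pi O_1)=(n/n^+)I$. Hence $\delta^+-\Xi^+=(n^+/n)\mathrm E_O[O_1'\binom{\mathcal R}0]$. Pairing with a matrix of unit norm and applying Cauchy-Schwarz gives

$$|\delta^+-\Xi^+|^2/n^+\le\mathrm E_O|\mathcal R|^2/n.$$

Given $O_1,O_2,G$, the arguments of $\delta$ follow the original model. Their signal-to-noise eigenvalues are those of $n^{-1}\Xi^{+\prime}O_1'\Pi O_1\Xi^+$, which are no larger than those of $W$. Since $D$ is solid, $\mathrm E|\mathcal R|^2\le np\sup_DR(\delta,\cdot,\cdot)$. Thus $\tau^+\le\nu(D)$.

*Step 2.* Put $\epsilon=p/N$. Couple the two models by adding $Z_0'Z_0$ to $S$ or to $X'X$, where $Z_0$ is an independent $p\times p$ standard Gaussian matrix. Let $d$ be $\|Z_0\|^2$ divided by the smallest eigenvalue of the matrix being augmented. Then

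$$\mathrm Ed^4\le C\epsilon^4,\qquad|\log(\ell_i^+/\ell_i)|\le d,\qquad|\theta_i^+-\theta_i|\le d/2.$$

The last bound holds because the derivative of $\theta_i$ with respect to $\log\ell_i$ is $t_i/2$.

Let $s_*=\min(s_p,s_p^+)$. Interpolating linearly in $\log\ell$ and using $t_i+t_j\le\sinh(\theta_i+\theta_j)$, we find

$$|\mu_i^{0+}-\mu_i^0|\le Cpd(1+1/s_*),\qquad|1/s_i^+-1/s_i|\le d/s_*.$$

The factors $t_i$ and $1/\cosh\theta_i$ change by at most $d$. The ratios $n^+/n$ and $m^+/m$ lie in $[1,1+2\epsilon]$. Insert these bounds in (5.11) and (5.10), and note that $\min(m,\sqrt{nm})=\sqrt{qm}$. The result is

$$|\tau^+-\tau_{n,m}(W)|\le C\epsilon+Ce^{-cq}+C(pqm)^{-1/2}\,\mathrm E|\zeta^+-\zeta|.\tag{5.12}$$

Use the same $h=\eta(p/m)^{1/2}$ in both models. The kernel $f$ of Lemma 5.2 satisfies $|f(x)-f(y)|\le|x-y|/(|x+\mathrm ih||y+\mathrm ih|)$, so

$$|\hat\zeta_i^{h+}-\hat\zeta_i^h|\le d\,(\pi_i^{h+}+\pi_i^h)/(2h).$$

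Since $\epsilon/h\le\epsilon^{1/2}/\eta$, Lemma 5.3 applied to both models gives

$$\mathrm E|\zeta^+-\zeta|\le Cp\sqrt m\,(\eta^{1/2}+\epsilon^{1/2}/\eta).$$

With $\eta=\max(\epsilon^{1/3},p^{-2/3})$, the right side of (5.12) is at most $C(\epsilon^{1/6}+q^{-1/3})$. ∎

**Proof of Theorem 3.3.** In this proof $n$ and $m$ are comparable to $p$, and constants may depend on $\gamma,\gamma_0,r$. We use $H$ and $T$ from Lemma 5.1 and write $[A,B]=AB-BA$.

*Construction.* For a large constant $C_1$, the event $\mathcal E=\{\ell_p\ge1/C_1,\ \sum\ell_i\le C_1p\}$ has negligible complement. Off $\mathcal E$, put $\phi=\hat\phi$ and $\hat\Xi_T=\hat\Xi_S$. On $\mathcal E$, let $\phi_i$ be the point nearest to $\hat\phi_i$ in the interval $\{x:1/C_1\le1+s_ix\le C_1\}$.

This interval contains zero. By (5.3), $1+s_i\phi_i^*=N/v_i$, so it also contains $\phi_i^*$ outside a negligible event. The proof of Theorem 3.1 then gives

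$$R(\hat\Xi(\phi),\Xi,\Sigma)\le\tau_{n,m}(W)+Cp^{-2/3},\qquad\mathrm E\,1_{\mathcal E}\,\mathrm{ave}(\phi_i/s_i-e_i)^2\le Cp^{-2/3}.\tag{5.13}$$

From now on we work on $\mathcal E$. Define the diagonal matrices

$$a=\mathrm{diag}\{1-\phi_i/s_i\},\qquad\omega=I-T^2a=\mathrm{diag}\{(1+s_i\phi_i)/\cosh^2\theta_i\}.$$

Then $\hat\Xi(\phi)=UTaH$, and

$$\|a\|+\|T^{-1}\|+\|\omega\|\le C,\qquad\mathrm{tr}\,\omega^{-1}\le Cp,\qquad\|\omega^{1/2}H\|^2\le C\|S\|.\tag{5.14}$$

Let $k=\lfloor p/2\rfloor$, let $\mathcal V$ be the span of the first $k$ columns of $H$, and let $P$ be the orthogonal projection onto $\omega^{1/2}\mathcal V$. Put

$$\begin{gathered}B=[P,a],\qquad\Phi=|B|^2,\qquad\Lambda=[a,B],\qquad J=\omega^{1/2}B\omega^{1/2},\\ K=\tfrac12\omega^{-1/2}(\Lambda+[P,\Lambda])\omega^{1/2},\qquad\Delta=TK+T^{-1}J.\end{gathered}\tag{5.15}$$

For a small constant $\alpha>0$, define

$$\hat\Xi_T=U\big(Ta+\alpha p^{-1}\Phi\,\Delta\big)H.\tag{5.16}$$

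This does not depend on the signs chosen in (1.6). Multiplying $H$ on the right by a nonsingular upper triangular matrix leaves $\mathcal V$ unchanged. So $\hat\Xi_T$ is equivariant under such matrices, and by the Cholesky decomposition we may again take $\Sigma=I$.

*The gain in risk.* The matrices $B$ and $J$ are antisymmetric, and $\Lambda$ is symmetric with trace zero. Since $(I-P)(\Lambda+[P,\Lambda])P=0$, the matrix $K$ maps $\mathcal V$ into itself. Moreover

$$\mathrm{tr}\,K=0,\qquad\mathrm{tr}(K|_{\mathcal V})=\tfrac12\mathrm{tr}(P\Lambda)=-\Phi/2.$$

Both $aJ$ and $\omega K$ have symmetric part $\frac12\omega^{1/2}\Lambda\omega^{1/2}$. Hence $Ta\Delta-K=aJ-\omega K$ is antisymmetric, and

$$\langle UTaH-\Xi,U\Delta H\rangle=\langle H-TU'\Xi,KH\rangle-\langle\Xi,U(T^{-1}JT^{-1})TH\rangle.\tag{5.17}$$

Given $(\theta,H)$, the density of $U$ is proportional to $\exp\langle\Xi,UTH\rangle$. The uniform measure is invariant under $U\mapsto Ue^{xA}$ for antisymmetric $A$. Differentiating at $x=0$ with $A=T^{-1}JT^{-1}$ shows that the last term of (5.17) has conditional mean zero.

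For the other term, condition on $(\theta,U,\mathcal V)$. In an orthonormal basis adapted to $\mathcal V$, the matrix $H$ is block upper triangular. Polar decomposition of its first $k$ columns shows that $|\det H|^{N-p}dH$ induces the measure

$$|\det H_{11}|^{N-k}|\det H_{22}|^{N-p}\,dH_{11}\,dH_{12}\,dH_{22}.$$

Left multiplication by $e^{xK}$ multiplies this measure by $\exp\{x[(N-k)\,\mathrm{tr}\,K+p\,\mathrm{tr}(K|_{\mathcal V})]\}$. The conditional density with respect to it is proportional to $\exp(\langle\Xi,UTH\rangle-|H|^2/2)$. Differentiation at $x=0$ shows that the first term on the right of (5.17) has conditional mean $-p\Phi/2$.

By (5.14), $|\Delta H|^2\le Cp\|S\|$ and $\Phi\le Cp$. Expanding the loss of (5.16) therefore gives

$$np\,[R(\hat\Xi_T,\Xi,I)-R(\hat\Xi(\phi),\Xi,I)]\le\mathrm E\,1_{\mathcal E}\Phi^2(-\alpha+C\alpha^2\|S\|/p).$$

Let $\bar\Phi=p^{-1}\mathrm E1_{\mathcal E}\Phi$. For small $\alpha$, (5.13) and Jensen's inequality yield

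$$R(\hat\Xi_T,\Xi,I)\le\tau_{n,m}(W)-c\bar\Phi^2+Cp^{-2/3}.\tag{5.18}$$

*A lower bound for $\bar\Phi$.* Let $A$ range over the standard basis of antisymmetric matrices, each having one entry $1$ above the diagonal. Let $\partial_A$ denote differentiation along $P\mapsto e^{xA}Pe^{-xA}$. This motion is induced by $H\mapsto\omega^{-1/2}e^{xA}\omega^{1/2}H$, which preserves $|\det H|^{N-p}dH$. Integration by parts gives

$$\mathrm E\,1_{\mathcal E}\sum_A\partial_A^2\Phi=\mathrm E\,1_{\mathcal E}\sum_Ay_A\,\partial_A\Phi,\qquad y_A=\langle H-TU'\Xi,\ \omega^{-1/2}A\omega^{1/2}H\rangle.\tag{5.19}$$

The matrix $H-TU'\Xi=(I-T^2)^{1/2}M+TU'Z$ has norm at most $\|M\|+\|Z\|$. So (5.14) gives $\mathrm E1_{\mathcal E}\sum y_A^2\le Cp^3$. For every antisymmetric $A$ we have $|\partial_A\Phi|\le8\|a\|\,|A|\,\Phi^{1/2}$, whence $\sum(\partial_A\Phi)^2\le C\Phi$. The right side of (5.19) is thus at most $Cp^2\bar\Phi^{1/2}$.

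To evaluate the left side, put $a_0=a-p^{-1}(\mathrm{tr}\,a)I$ and $\Gamma=2P-I$. Then $\Gamma^2=I$, $|\mathrm{tr}\,\Gamma|\le1$ and $2\Phi=|a_0|^2-\mathrm{tr}[(a_0\Gamma)^2]$. The identity $\sum_AAGA=G'-(\mathrm{tr}\,G)I$, valid for every square $G$, gives

$$\begin{aligned}\sum_A\partial_A^2\Phi&=2(p+1)\,\mathrm{tr}[(a_0\Gamma)^2]-2\,\mathrm{tr}\,\Gamma\ \mathrm{tr}(a_0^2\Gamma)-2|a_0|^2+2[\mathrm{tr}(a_0\Gamma)]^2\\&\ge2(p-1)|a_0|^2-4(p+1)\Phi.\end{aligned}$$

As $\bar\Phi\le C$, we conclude that $p^{-1}\mathrm E1_{\mathcal E}|a_0|^2\le C\bar\Phi^{1/2}$. By (5.13) and the triangle inequality, $\sigma^2(W)\le C\bar\Phi^{1/2}+Cp^{-2/3}$. Substitution in (5.18) proves (3.3). ∎

**Proof of Theorem 3.4.** Take a small $\epsilon>0$ and $r=1/\epsilon$. Let $b$ equal $1$ on $[0,1-2\epsilon]$, equal $3r/\epsilon$ on $[1-\epsilon,1]$, and be linear in between. Write $D=D(r,b)$ and $\bar\tau=\sup_D\tau_{n,m}$. Until the last paragraph, constants do not depend on $\epsilon$.

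Set $\Sigma=I$, give the first $\lfloor(1-2\epsilon)p\rfloor$ columns of $\Xi$ independent $N(0,r)$ entries, and set the other columns to zero. This prior gives $D$ probability tending to one, and its Bayes risk tends to $(1-2\epsilon)r/(1+r)$. Estimators may be projected onto the ball $|\Xi|^2\le npr$, after which the complement of $D$ contributes $o(1)$ to their Bayes risk. With Theorem 3.1,

$$\bar\tau\ge\nu(D)-o(1)\ge1-3\epsilon-o(1).\tag{5.20}$$

Consider a point of $D$ with $\tau_{n,m}(W)\ge1-4\epsilon$. By (2.3),

$$\mathrm E\sum_ie_i^2\ell_iv_i\le4\epsilon np.\tag{5.21}$$

We show that $\sigma^2(W)$ is bounded below. Note that $t_i\chi_i=e_i\ell_iv_i$ and

$$t_i\Big(\beta_i+\sum_{j\ne i}\theta_{ij}^{-1}\Big)=n-p+t_i^2+\sum_{j\ne i}\frac{2\ell_i}{\ell_i-\ell_j}.$$

Applying (5.6) to $F_i=t_i/\ell_i$ and to $F_i=t_i/\ell_i^2$ therefore gives

$$\mathrm E\sum e_iv_i=(n-p-1)\,\mathrm E\sum\ell_i^{-1},\tag{5.22}$$

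$$\mathrm E\sum e_iv_i/\ell_i=(n-p-2)\,\mathrm E\sum\ell_i^{-2}-\mathrm E\Big(\sum\ell_i^{-1}\Big)^2.\tag{5.23}$$

Outside a negligible event, every $v_i$ is comparable to $p$. Cauchy-Schwarz in (5.22), with (5.21), gives $\mathrm E\,\mathrm{ave}(\ell^{-1})\le C\epsilon+o(1)$.

Outside a negligible event, $\mathrm{ave}(\ell^{-1})$ is within constant factors of $\sum_i\max\{\lambda_i(X'X),cp\}^{-1}$. The latter is a function of $X$ with Lipschitz constant $C/p$. Gaussian concentration then shows that $\mathrm{ave}(\ell^{-1})\le C\epsilon$ except with exponentially small probability. Consequently

$$\mathrm E(\mathrm{ave}\,e)^2\le\mathrm E[\mathrm{ave}(e^2\ell)\,\mathrm{ave}(\ell^{-1})]\le C\epsilon^2+o(1).$$

Cauchy-Schwarz in (5.23) likewise gives

$$\mathrm E\,\mathrm{ave}(\ell^{-2})\le C\,\mathrm E\,\mathrm{ave}(e^2)+C\epsilon^2+o(1).$$

The constraint defining $D$ forces at least $\epsilon p/2$ eigenvalues of $W$ to be at most one. By Weyl's inequality, as many of the $\ell_i$ are at most $C$ outside a negligible event. Hence $\mathrm E\,\mathrm{ave}(\ell^{-2})\ge c\epsilon$, and so

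$$\sigma^2(W)\ge c\epsilon-C\epsilon^2-o(1).$$

Now fix $\epsilon$ so that $c\epsilon-C\epsilon^2>0$. At the points just considered, Theorem 3.3 puts the risk of $\hat\Xi_T$ below $\bar\tau$ by a fixed positive amount for large $p$. At the other points of $D$, it bounds the risk by $1-4\epsilon+o(1)$, which is at most $\bar\tau-\epsilon+o(1)$ by (5.20). Thus $\nu(D)\le\bar\tau-c$. Every affine equivariant estimator has maximum risk at least $\bar\tau$. ∎

**Proof of Theorem 3.6.** We first show that $\rho_b(W)$ has an estimator $\hat\rho_b$ that is consistent uniformly on each set $\{\mathrm{tr}\,W\le pr\}$.

Given $X$, the ratio $\mathrm{tr}(S^{-1}X'X)/|X|^2$ is a weighted average of variables distributed as $1/\chi^2_{m-p+1}$. Hence $\hat\rho=(m-p-1)(np)^{-1}\sum\ell_i-1$ is uniformly consistent for $p^{-1}\mathrm{tr}\,W$.

Suppose that $p/n\to y_1$, $p/m\to y_2$, and the eigenvalue distribution of $W$ converges to a law $G_0$. By [6] and [18], the eigenvalue distributions of $X'X/n$ and $n(X'X)^{-1}\hat\Sigma$ converge in probability to nonrandom laws $G_1$ and $G_2$. Their Stieltjes transforms $f_1,f_2$ satisfy

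$$f_1=\int\frac{dG_0(x)}{x/(1+y_1f_1)-(1+y_1f_1)z+1-y_1},\qquad f_2=\int\frac{dG_1(x)}{x^{-1}(1-y_2-y_2zf_2)-z}.$$

The second equation recovers from $f_2$, on an open set, the Stieltjes transform of the image of $G_1$ under $x\mapsto1/x$. The first recovers that of $G_0$ from $f_1$ in the same way. So $G_2$ determines $G_0$.

Among matrices with normalized trace at most $|\hat\rho|+1$, choose $\tilde W$ to minimize, within $1/p$, the Lévy distance between the observed empirical law of the $1/\ell_i$ and its expectation under $\tilde W$. Eigenvalue laws with bounded mean form a tight family. A subsequence argument and the identifiability just shown imply that the eigenvalue law of $\tilde W$ is uniformly consistent for that of $W$.

Finally,

$$\rho_b(W)=b(0)\,p^{-1}\mathrm{tr}\,W+p^{-1}\sum_j(b_j-b(0))\lambda_j(W).$$

For small $x>0$, the terms with $j\le xp$ in the second part contribute at most $r\sup_{[0,x]}|b-b(0)|$. The other terms involve only eigenvalues below $r/x$. Substituting $\hat\rho$ in the first part and $\tilde W$ in the second gives the required $\hat\rho_b$.

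Now enumerate a dense set of pairs $(r_i,b^i)$, using the uniform norm on profiles, and put $\nu_i=\nu(D(r_i,b^i))$. Choose $\delta_i$ with maximum risk at most $\nu_i+1/p$ over $D(r_i,b^i)$. Replace $\delta_i$ by $X$ whenever $|(\delta_i-X)\hat\Sigma^{-1/2}|^2>C_2np$. For large $C_2$ this cannot increase the loss outside a negligible event. It makes the second moment of the loss bounded over the whole parameter space.

Fix an integer $k$ and draw $u$ uniformly from $[0,1/k]$, independently of the data. Among the $i\le k$ with $\hat\rho_{b^i}\le r_i-u$, select the first with the smallest $\nu_i$ and use $\delta_i$. Use $X$ if no index qualifies. This selection differs from the one based on the true values $\rho_{b^i}(W)$ with probability at most

$$\sum_{i\le k}\mathrm E\min\{1,k|\hat\rho_{b^i}-\rho_{b^i}(W)|\}=o(1).$$

The latter selection is independent of the data, and any set it chooses contains the true parameter. So, uniformly on $\mathrm{tr}\,W\le pk$, the risk is at most $\nu_i+o(1)$ for every $i\le k$ with $\rho_{b^i}(W)\le r_i-1/k$. Averaging the estimator over $u$ does not increase its risk. Let $\hat\Xi_U$ be this average, with $k\to\infty$ so slowly that the error term still vanishes.

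Given a profile $b$ and the two radii in (3.5), density provides a fixed $i$ with two properties. The difference $r_i-\rho_{b^i}$ is bounded below by a positive constant on the smaller set, and $D(r_i,b^i)$ is contained in the larger set. This proves (3.5).

The integrand in (3.6) is nonnegative and bounded. For each $\epsilon>0$ it is at most $\nu(D(x+\epsilon,b))-\nu(D(x,b))+o(1)$. This difference integrates to at most $\epsilon$, because $\nu$ is nondecreasing in the radius and lies in $[0,1]$. Dominated convergence gives (3.6). ∎

**6. Discussion.** Under Condition W, with $q\to\infty$, the results distinguish three ranges of dimension. If $p=o(\min(n,m))$, the benchmark is Beran's $\tau(W)$. If only $p=o(n+m)$, the benchmark is $\tau_{n,m}(W)$, and $\hat\Xi_S$ attains the minimax risk asymptotically over every solid set. If $p$ is comparable to $n+m$, then $\hat\Xi_S$ still matches the best affine equivariant risk, but equivariance itself costs a fixed amount over some of the sets $D(r,b)$.

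Some questions remain open. In the last range we have no formula for the minimax risk. The estimator $\hat\Xi_U$ is not explicit, and we have not shown that the two radii in (3.5) may always be taken equal. The exponents in (2.4) and (3.1) are not claimed to be optimal. The proofs also use the Wishart law of $m\hat\Sigma$. This law holds in the Gaussian linear model, but it is more specific than the consistency condition that suffices in [1] for fixed $p$.

## References

[1] R. Beran, *Superefficient estimation of multivariate trend*, Math. Methods Statist., 8 (1999), pp. 166–180.

[2] M. Bilodeau and T. Kariya, *Minimax estimators in the normal MANOVA model*, J. Multivariate Anal., 28 (1989), pp. 260–270.

[3] J. Bun, R. Allez, J.-P. Bouchaud, and M. Potters, *Rotational invariant estimator for general noisy matrices*, arXiv:1502.06736.

[4] Z. Chen and J. J. Dongarra, *Condition numbers of Gaussian random matrices*, SIAM J. Matrix Anal. Appl., 27 (2005), pp. 603–620.

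[5] K. R. Davidson and S. J. Szarek, *Local operator theory, random matrices and Banach spaces*, In: Handbook of the Geometry of Banach Spaces, 1, North-Holland, Amsterdam (2001), pp. 317–366.

[6] R. B. Dozier and J. W. Silverstein, *On the empirical distribution of eigenvalues of large dimensional information-plus-noise-type matrices*, J. Multivariate Anal., 98 (2007), pp. 678–694.

[7] B. Efron and C. Morris, *Multivariate empirical Bayes and estimation of covariance matrices*, Ann. Statist., 4 (1976), pp. 22–32.

[8] M. Gavish, W. Leeb, and E. Romanov, *Matrix denoising with partial noise statistics: optimal singular value shrinkage of spiked F-matrices*, arXiv:2211.00986.

[9] L. R. Haff, *The variational form of certain Bayes estimators*, Ann. Statist., 19 (1991), pp. 1163–1190.

[10] W. James and C. Stein, *Estimation with quadratic loss*, In: Proc. Fourth Berkeley Symp. Math. Statist. Prob., 1, University of California Press, Berkeley (1961), pp. 361–380.

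[11] Y. Konno, *On estimation of a matrix of normal means with unknown covariance matrix*, J. Multivariate Anal., 36 (1991), pp. 44–55.

[12] O. Ledoit and M. Wolf, *Quadratic shrinkage for large covariance matrices*, Bernoulli, 28 (2022), pp. 1519–1547.

[13] T. Matsuda, *Adapting to general quadratic loss via singular value shrinkage*, arXiv:2205.13840.

[14] R. J. Muirhead, *Aspects of Multivariate Statistical Theory*, Wiley, New York, 1982.

[15] M. D. Perlman and I. Olkin, *Unbiasedness of invariant tests for MANOVA and other multivariate problems*, Ann. Statist., 8 (1980), pp. 1326–1341.

[16] M. S. Pinsker, *Optimal filtration of square-integrable signals in Gaussian noise*, Problems Inform. Transmission, 16 (1980), pp. 120–133.

[17] F. Pourkamali and N. Macris, *Rectangular rotational invariant estimator for high-rank matrix estimation*, arXiv:2403.04615.

[18] J. W. Silverstein, *Strong convergence of the empirical distribution of eigenvalues of large dimensional random matrices*, J. Multivariate Anal., 55 (1995), pp. 331–339.

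[19] E. Troiani, V. Erba, F. Krzakala, A. Maillard, and L. Zdeborová, *Optimal denoising of rotationally invariant rectangular matrices*, arXiv:2203.07752.

[20] H. Tsukuma and T. Kubokawa, *Methods for improvement in estimation of a normal mean matrix*, J. Multivariate Anal., 98 (2007), pp. 1592–1610.

[21] K. W. Wachter, *The limiting empirical measure of multiple discriminant ratios*, Ann. Statist., 8 (1980), pp. 937–957.
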